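# A Sharp Oracle Inequality for Unprojected TD Learning and the Exact Price of Iterate Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust guarantees for Temporal Difference (TD) learning with linear features do not involve the curvature of the problem. They do involve the norm of the TD fixed point, which can blow up as the curvature vanishes. We ask what can be guaranteed without reference to the fixed point, and whether the answer depends on how the iterates are averaged. For unprojected TD(0) under Markovian noise, we prove an oracle inequality against every weight vector, with a squared remainder of order $\widetilde{\mathcal O}(1/\sqrt T)$ and leading constant $\Lambda/\sqrt{1-\gamma^2}$. The number $\Lambda\ge1$ depends only on the averaging rule and is the best possible for every rule. It equals $1$ exactly when the weights have a nonnegative sine transform, as for the stepsize-weighted average. It equals $5/4$ for the average over the last half of the run. Shorter tails give the constants that Landau found for bounded power series.

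## 1 Introduction

TD learning (Sutton, 1988) estimates the value function $V^\mu$ of a policy from a trajectory. With linear features it converges to a fixed point $\theta^*$, whose predictions satisfy

$$
\|V_{\theta^*}-V^\mu\|_D\le\min_u\frac{\|V_u-V^\mu\|_D}{\sqrt{1-\gamma^2}},\qquad \|V_{\theta^*}\|_D\le\frac{r_\infty}{1-\gamma}.\tag{1}
$$

Here $\gamma$ is the discount factor, $r_\infty$ bounds the rewards, and $\|\cdot\|_D$ is the stationary $L^2$ norm. The first inequality is due to Tsitsiklis and Van Roy (1999). The second says that the predictions stay on the scale of attainable returns.

Finite-time analyses usually transfer (1) to the algorithm by bounding its distance from $\theta^*$. Lee and Orabona (2025) did so for unprojected TD(0), with the rate $\widetilde{\mathcal O}(\|\theta^*\|^2/\sqrt T)$. This rate is called robust because the smallest eigenvalue $\omega$ of the feature covariance does not appear in it. However, $\|\theta^*\|^2$ can itself be of order $1/\omega$. On the problems that motivate robust rates, a run may therefore end long before it approaches $\theta^*$.

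Their algorithm also makes a specific choice of output: it averages the iterates with weights proportional to the stepsizes. Other works use the plain average or discard the first part of the run. This leads to our question:

*Which averages of the TD iterates inherit the guarantees (1) before the algorithm has converged, and how much do the others lose?*

**Table 1.** Exact worst-case factor $\Lambda$ in the first bound of (1). The factor in the second bound is $(1+\Lambda)/2$. Fractions of a run are measured in cumulative stepsize, and $I_0$ is the modified Bessel function.

| Output | $\Lambda$ |
|---|---|
| Stepsize-weighted average | $1$ |
| Plain average, with the stepsizes (4), as $T\to\infty$ | $\approx1.11$ |
| Last half | $5/4$ |
| Last third | $89/64$ |
| Last $1/N$ | $\sum_{k<N}16^{-k}\binom{2k}{k}^2\sim\frac1\pi\log N$ |
| Exponential moving average with memory $1/\beta$ of the run | $\frac{1}{1-e^{-\beta}}\int_0^\beta e^{-x}I_0(x/2)^2\,dx$ |

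**Contributions.** We answer the question for every averaging rule.

- We prove an oracle inequality for unprojected TD(0) on a single trajectory, in which an arbitrary comparator replaces $\theta^*$ (Theorem 4.1). It rests on a self-bounding property that needs neither $\omega$ nor $\|\theta^*\|$ (Theorem 5.1).
- We show that the leading constant cannot be lowered for any averaging rule (Theorem 4.3).
- We characterize the rules that lose nothing, and compute the constant for the common ones (Theorem 4.4 and Table 1).

## 2 Related Work

Bhandari et al. (2018) and Liu and Olshevsky (2021) proved robust rates for projected TD. Lee and Orabona (2025) dispensed with the projection, and Lee and Orabona (2026) obtained robust and fast rates simultaneously, with high probability. Kobeissi and Berthier (2026) proved an $\omega$-free $\mathcal O(1/T)$ rate for independent samples. Patil et al. (2023) and Samsonov et al. (2024) analyzed tail averaging in the curvature-dependent regime. All these bounds involve the size of $\theta^*$ or its distance from the initial point.

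The closest results with other comparators are those of Schapire and Warmuth (1996) and Telgarsky (2022). The former bound the cumulative online loss of a modified TD algorithm against any weight vector. The latter analyzes unprojected TD under Markovian noise, relative to a vector that approximately solves the fixed-point equation. Berthier et al. (2022) study regularized TD in kernel spaces, and Mou et al. (2023) give optimal approximation factors for projected fixed-point equations. To our knowledge, no earlier work determines how the approximation factor depends on the averaging rule.

Several of our tools are classical. Landau (1913) found the largest partial sums of a bounded power series, and Szász (1918) extended his square-root method to other linear functionals. We use this method in a half-plane, together with Fejér's positive-kernel argument. Our lower bound uses the bounded real lemma, in the spirit of Darlington's synthesis of electrical networks. We handle Markovian noise through the Poisson equation, as do Lee and Orabona (2026) and many earlier authors.

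## 3 Notation and Assumptions

Unlabeled norms are Euclidean, and $C$ denotes a universal constant that may change between occurrences.

### 3.1 Discounted Markov Reward Processes

A fixed policy $\mu$ induces a Markov chain $(s_t)$ on $n$ states, with transition matrix $P$ and an arbitrary initial state. The rewards satisfy $|r(s,s')|\le r_\infty$, and $\bar r(s)$ is the expected reward at $s$. For $\gamma\in[0,1)$, put $B:=I-\gamma P$, so that $BV^\mu=\bar r$.

**Assumption 3.1.** The chain is irreducible and aperiodic.

Let $\boldsymbol\pi$ be its stationary distribution, $D:=\operatorname{diag}(\boldsymbol\pi)$, and $\langle v,w\rangle_D:=w^{\mathsf H}Dv$ for $v,w\in\mathbb C^n$. Let $\Delta(t):=\max_s\|P^t(s,\cdot)-\boldsymbol\pi\|_{\rm TV}$. The mixing time $\tau$ is the first $t\ge1$ with $\Delta(t)\le1/4$. Then $\Delta(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5).

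Since $\|Pv\|_D\le\|v\|_D$, we have $\operatorname{Re}\langle Bv,v\rangle_D\ge(1-\gamma)\|v\|_D^2$. For a stationary transition $(s,s')$, expanding the square and using Jensen's inequality gives

$$
2\operatorname{Re}\langle Bv,v\rangle_D=\mathbb E|v(s)-\gamma v(s')|^2+(1-\gamma^2)\|v\|_D^2\ \ge\ \|Bv\|_D^2+(1-\gamma^2)\|v\|_D^2.\tag{2}
$$

### 3.2 TD(0) with Linear Function Approximation

The matrix $\Phi\in\mathbb R^{n\times d}$ has rows $\phi(s)^\top$, and $V_\theta:=\Phi\theta$.

**Assumption 3.2.** $\Phi$ has rank $d$, and $\|\phi(s)\|\le\phi_\infty$ for every $s$.

**TD update.** For $Z_t:=(s_t,s_{t+1})$, let

$$
g(\theta,Z_t):=\big(r(s_t,s_{t+1})+\gamma V_\theta(s_{t+1})-V_\theta(s_t)\big)\phi(s_t).
$$

Its stationary mean is $\bar g(\theta)=b-A\theta$, where $A:=\Phi^\top DB\Phi$ and $b:=\Phi^\top D\bar r$. The fixed point is $\theta^*=A^{-1}b$, and the curvature is $\omega:=\lambda_{\min}(\Phi^\top D\Phi)$.

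**Energy.** Put $\mathcal E(\theta):=\theta^\top A\theta$. Then $\sqrt{\mathcal E}$ is a norm, and

$$
(1-\gamma)\|V_\theta\|_D^2\le\mathcal E(\theta)\le2\phi_\infty^2\|\theta\|^2.
$$

The potential of Liu and Olshevsky (2021) is $f(\theta)=\mathcal E(\theta-\theta^*)$.

**Mean path.** We write $m(x):=(I-e^{-xA})\theta^*$ for the solution of $m'=\bar g(m)$ with $m(0)=0$.

## 4 Averaged Unprojected Temporal Difference Learning

A *profile* is a probability density $p\in L^2[0,1]$, with $L^2$ norm $\|p\|_2$. It describes the weight given to each part of the run.

> **Algorithm 1: Unprojected TD(0) with averaging profile $p$**
>
> **Input:** stepsizes $\eta_0\ge\dots\ge\eta_{T-1}>0$ and a profile $p$.
>
> 1. Set $\theta_0=0$, $S_t=\sum_{k<t}\eta_k$, and $S=S_T$.
> 2. For $t=0,\dots,T-1$, set $\theta_{t+1}=\theta_t+\eta_t\,g(\theta_t,Z_t)$.
>
> **Output:** $\hat\theta=\sum_{t<T}w_t\theta_t$, where $w_t=\int_{S_t/S}^{S_{t+1}/S}p(x)\,dx$.

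Every deterministic convex combination of $\theta_0,\dots,\theta_{T-1}$ arises from a profile. The choice $p\equiv1$ gives the stepsize-weighted average.

Let $\mathcal B$ be the set of functions $F$ that are analytic on $\{\operatorname{Re}z>0\}$, real on $(0,\infty)$, and bounded by $1$ in modulus. The *step response* $h_F$ is the function whose Laplace transform is $F(z)/z$. Define

$$
\Lambda(p):=\sup_{F\in\mathcal B}\int_0^1p(x)\,h_F(x)\,dx.
$$

Appendix A shows that $1\le\Lambda(p)\le\|p\|_2$. We measure the noise through

$$
\varepsilon:=\tau\Big(\phi_\infty^2\eta_0+\phi_\infty^4\sum_{t<T}\eta_t^2\Big),\qquad
\sigma^2:=r_\infty^2+\min\Big\{\frac{r_\infty^2}{1-\gamma},\ \phi_\infty^2\|\theta^*\|^2\Big\}.\tag{3}
$$

In particular, $\sigma^2\le2r_\infty^2/(1-\gamma)$ however large $\theta^*$ is.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\varepsilon\le1/32$. Then, for every $u\in\mathbb R^d$,*

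$$
\sqrt{\mathbb E\|V_{\hat\theta}-V^\mu\|_D^2}\ \le\ \frac{\Lambda(p)}{\sqrt{1-\gamma^2}}\,\|V_u-V^\mu\|_D+\frac{\|p\|_2\,\|u\|}{\sqrt{2(1-\gamma)S}}+R_T,
$$

*and*

$$
\sqrt{\mathbb E\|V_{\hat\theta}\|_D^2}\ \le\ \frac{1+\Lambda(p)}2\cdot\frac{r_\infty}{1-\gamma}+R_T,
\qquad\text{where}\quad R_T:=\frac{C\|p\|_2\,\sigma}{\phi_\infty}\sqrt{\frac{\varepsilon}{(1-\gamma)S}}.
$$

The theorem covers the algorithm of Lee and Orabona (2025), which uses $p\equiv1$ and

$$
\eta_t=\frac1{c\,\phi_\infty^2\log T\,\log(t+3)\sqrt{t+1}},\qquad c>15+18\sqrt2.\tag{4}
$$

**Corollary 4.2.** *Use the stepsizes (4) with a fixed $c$, and let $p\equiv1$. If $\log T\ge\tau$, then for every $u\in\mathbb R^d$,*

$$
\sqrt{\mathbb E\|V_{\hat\theta}-V^\mu\|_D^2}\le\frac{\|V_u-V^\mu\|_D}{\sqrt{1-\gamma^2}}+\widetilde{\mathcal O}\left(\frac1{T^{1/4}}\Big(\frac{\phi_\infty\|u\|}{\sqrt{1-\gamma}}+\frac{r_\infty}{1-\gamma}\Big)\right),
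$$

*where $\widetilde{\mathcal O}$ hides only $\sqrt c$ and logarithms of $T$.*

**Can the constant be improved?** It cannot, for any profile. The next theorem covers the stepsizes (4) and also constant stepsizes.

**Theorem 4.3.** *For each $T$, fix nonincreasing stepsizes and a profile $p_T$. Suppose that, as $T\to\infty$, $\eta_0$ stays bounded, $S\to\infty$, and $p_T\to p$ in $L^2$. Fix $\phi_\infty>0$ and $\lambda<\Lambda(p)$.*

*For each of (a) and (b) below, there is a chain satisfying Assumption 3.1 with the following property. For every $\gamma$ close enough to $1$ there are rewards, and for every large $T$ there are features satisfying Assumption 3.2, such that:*

*(a) $V^\mu\ne0$ and $\displaystyle\|\mathbb EV_{\hat\theta}-V^\mu\|_D\ge\frac{\lambda}{\sqrt{1-\gamma^2}}\|V^\mu\|_D$.*

*(b) Every reward equals $1$, and $\displaystyle\mathbb E[\boldsymbol\pi^\top V_{\hat\theta}]\ge\frac{1+\lambda}2\cdot\frac1{1-\gamma}$.*

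Part (a) matches Theorem 4.1 at $u=0$, since $R_T\to0$ under (4). For an instance of part (b), let the output average the last half of the run. Every state has value $1/(1-\gamma)$, yet the mean prediction can be arbitrarily close to $9/8$ times that value.

**Which averages lose nothing?** The answer is a positivity condition.

**Theorem 4.4.** *Let $p$ be a profile.*

*(a) $\Lambda(p)=1$ if and only if $\int_0^1p(x)\sin(\xi x)\,dx\ge0$ for all $\xi>0$. This holds if $p$ is nonincreasing. It fails if $p$ vanishes near $0$, and it fails if $p$ is nondecreasing and not almost everywhere constant.*

*(b) Suppose that $q$ is bounded, positive and nonincreasing on $[0,1]$, and that*

$$
\int_0^xq(y)\,q(x-y)\,dy=\int_{1-x}^1p(y)\,dy\qquad(0\le x\le1).
$$

*Then $\Lambda(p)=\|q\|_2^2$. In particular, $\Lambda$ takes the values in Table 1.*

Thus discarding any fixed initial fraction of the run has a cost. Among nondecreasing profiles, only the stepsize-weighted average preserves (1).

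**Where does the loss come from?** For reversible chains, mean TD is a gradient method (Ollivier, 2018). In that case Theorem 4.1 holds for every profile with $\Lambda(p)$ replaced by $1$, as shown in Appendix B. The loss is therefore caused by irreversibility.

### 4.1 Detailed Comparison with Previous Results

**Comparison with robust rates.** Take the two-state example of Lee and Orabona (2025), with uniform $\boldsymbol\pi$ and features $(\pm\sqrt\omega,1)$. Give the two states the rewards $1\pm\omega^{1/4}$, and fix $\gamma$ and the chain. Then $\|\theta^*\|^2\ge1/(4\sqrt\omega)$, so a bound of order $\|\theta^*\|^2/\sqrt T$ is uninformative until $T\gtrsim1/\omega$. Corollary 4.2 with $u=(0,1/(1-\gamma))$ bounds the mean squared error by $\mathcal O(\sqrt\omega)+\widetilde{\mathcal O}(1/\sqrt T)$.

Our analysis also recovers their bounds, up to universal constants. Since $\|m(x)\|\le2\|\theta^*\|$, Theorem 5.1 together with (5) and (7) below gives

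$$
\sqrt{\mathbb E\|\theta_t\|^2}\le2\|\theta^*\|+\frac{C\sqrt\varepsilon\,\sigma}{\phi_\infty},\qquad
\mathbb Ef(\hat\theta)\le\frac{\|p\|_2^2}{S}\Big(\|\theta^*\|^2+\frac{C\varepsilon\sigma^2}{\phi_\infty^2}\Big).
$$

**Comparison with fast rates.** Tail averaging forgets the initial point exponentially fast once $S$ is large compared with $1/((1-\gamma)\omega)$. Theorem 4.3 is consistent with this, because $\omega S$ stays bounded on its instances. It measures the cost of tail averaging when some directions are still being learned at the end of the run.

## 5 Proof Sketch and Differences with Prior Proofs

**Prior work: Centering at the fixed point.** The usual analysis expands $\|\theta_t-\theta^*\|^2$ and bounds each update by $r_\infty\phi_\infty+2\phi_\infty^2\|\theta_t\|$. Both steps bring in $\|\theta^*\|$.

**Prior work: Centering at a comparator.** A potential argument in the style of Schapire and Warmuth (1996), combined with (2), gives

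$$
\tfrac{d}{dx}\|m-u\|^2\le\|V_u-V^\mu\|_D^2-(1-\gamma^2)\|V_m-V^\mu\|_D^2.
$$

For the noiseless path this yields the constant $\|p\|_2$, which is sharp when $p\equiv1$. For the last $1/N$ of the run it yields $\sqrt N$, whereas the true constant grows like $\frac1\pi\log N$.

**Our approach: Centering at the mean path.** The weights $m(x)$ can become very large. However, their TD errors stay bounded in $L^2$, on average over time, and this is enough to control the noise. Appendix C proves the following.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, the deviations $e_t:=\theta_t-m(S_t)$ satisfy*

$$
\max_{t\le T}\mathbb E\|e_t\|^2+\sum_{t<T}\eta_t\,\mathbb E\,\mathcal E(e_t)\le\frac{C\varepsilon\sigma^2}{\phi_\infty^2}.
$$

It remains to study $\hat m:=\int_0^1p(x)\,m(Sx)\,dx$. The Laplace transform of $m$ is $(zI+A)^{-1}b/z$. The vector $(zI+A)^{-1}b$ is a TD solution with a complex ridge parameter, and it obeys bounds like (1) throughout the right half-plane. After normalization, it therefore produces elements of $\mathcal B$. Appendix B deduces the following.

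**Proposition 5.2.** *Both inequalities of Theorem 4.1 hold with $\hat m$ in place of $\hat\theta$ and $0$ in place of $R_T$.*

For the lower bound, we show that this reduction loses nothing: TD on a finite chain can approximate the step response of any $F\in\mathcal B$. The chain is a collection of directed loops through one hub. Features that rotate along the loops generate an arbitrary skew-symmetric part of $A$ while adding almost nothing to its symmetric part. Appendix D gives the construction.

**Convergence result.** We now prove Theorem 4.1 and Corollary 4.2.

*Proof.* Cauchy–Schwarz on each interval gives $\sum_tw_t^2/\eta_t\le\|p\|_2^2/S$. Hence

$$
\mathcal E\Big(\sum_tw_te_t\Big)\le\Big(\sum_tw_t\sqrt{\mathcal E(e_t)}\Big)^2\le\frac{\|p\|_2^2}S\sum_t\eta_t\,\mathcal E(e_t).
$$

Since $\|m'(x)\|=\|e^{-xA}b\|\le r_\infty\phi_\infty$, we also have

$$
\mathcal E\Big(\sum_tw_tm(S_t)-\hat m\Big)\le2r_\infty^2\phi_\infty^4\Big(\sum_tw_t\eta_t\Big)^2\le\frac{2r_\infty^2\phi_\infty^4\|p\|_2^2}{S}\sum_t\eta_t^3\le\frac{2\varepsilon r_\infty^2\|p\|_2^2}{\phi_\infty^2S}.
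$$

Theorem 5.1 now gives

$$
\mathbb E\,\mathcal E(\hat\theta-\hat m)\le\frac{C\varepsilon\sigma^2\|p\|_2^2}{\phi_\infty^2S},\qquad\text{so}\qquad\sqrt{\mathbb E\|V_{\hat\theta}-V_{\hat m}\|_D^2}\le R_T.\tag{5}
$$

Theorem 4.1 follows from Proposition 5.2 and the triangle inequality.

For the corollary, $\sum_t\big((t+1)\log^2(t+3)\big)^{-1}<3$ and $\log T\ge\tau\ge1$ give

$$
\varepsilon\le\frac1{c\log3}+\frac3{c^2}<\frac1{32}.
$$

Finally, $\Lambda(1)=1$ and $\phi_\infty^2S\ge\sqrt T/(c\log T\log(T+2))$. ∎

## 6 Conclusion

Unprojected TD(0) competes with every linear predictor at the robust rate, however large its fixed point is. The best leading constant is the value of an extremal problem for bounded analytic functions, and the stepsize-weighted average attains the constant of the fixed point itself. Our upper bounds hold in mean square, and our lower bounds are approached as $\gamma\to1$, with a dimension that depends on the required accuracy. High-probability versions, and the exact constants for fixed $\gamma$ and $d$, are not determined here.

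## Appendix A. The Constant Λ and the Proof of Theorem 4.4

Write $\mathcal L$ for the Laplace transform, and extend functions on $[0,1]$ by zero. Let $F\in\mathcal B$. By the Paley–Wiener theorem, $\mathcal L(\mathcal T_Fv)=F\,\mathcal Lv$ defines a contraction $\mathcal T_F$ of $L^2(0,\infty)$. It commutes with convolutions. It is also causal: the restriction of $\mathcal T_Fv$ to $[0,1]$ depends only on that of $v$.

In particular, $h_F=\mathcal T_F\mathbf 1_{[0,1]}$ on $[0,1]$, so $\|h_F\|_{L^2[0,1]}\le1$. It follows that

$$
\Lambda(p)\le\|p\|_2,\qquad|\Lambda(p)-\Lambda(\tilde p)|\le\|p-\tilde p\|_2.
$$

Taking $F\equiv1$ gives $\Lambda(p)\ge1$. By Plancherel's theorem,

$$
\ell_p(F):=\int_0^1p\,h_F=\frac1{2\pi}\int_{\mathbb R}F(i\xi)\,\mathcal L\mathbf 1_{[0,1]}(i\xi)\,\overline{\mathcal Lp(i\xi)}\,d\xi.\tag{6}
$$

The kernel multiplying $F$ is integrable. Hence $\ell_p$ is continuous under bounded almost-everywhere convergence on the imaginary axis.

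**Lemma A.1.** *Let $\mathcal B_0$ consist of the rational $F\in\mathcal B$ with $F(\infty)=0$ and $\sup|F|<1$. Then $\Lambda(p)=\sup_{F\in\mathcal B_0}\ell_p(F)$.*

*Proof.* Expand $F\in\mathcal B$ in powers of $(1-z)/(1+z)$. By the Fejér–Lebesgue theorem, the Fejér means $F_j$ of this series converge to $F$ almost everywhere on the axis. They are rational, and they lie in $\mathcal B$ because the Fejér kernel is positive with unit mass. The functions $F_j(z)(j-1)/(j+z)$ lie in $\mathcal B_0$ and have the same limit. Apply (6). ∎

*Proof of Theorem 4.4(a).* Let $\bar p(x):=\int_{|x|}^\infty p$, and define

$$
K(\xi):=\frac1{2\pi}\int_{\mathbb R}\bar p(x)e^{i\xi x}dx=\frac1{\pi\xi}\int_0^1p(x)\sin(\xi x)\,dx.
$$

This function is bounded, and it is integrable by Cauchy–Schwarz. Fourier inversion gives $\bar p(x)=\int K(\xi)e^{-i\xi x}d\xi$, so $\int K=1$. For $F\in\mathcal B_0$, integration by parts gives

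$$
\ell_p(F)=\int_0^\infty\bar p\,h_F'=\int_{\mathbb R} K(\xi)F(i\xi)\,d\xi.
$$

If $K\ge0$, this is at most $1$, so $\Lambda(p)=1$.

Conversely, for $\kappa,\xi>0$, consider

$$
F(z)=\frac{(z-\kappa)^2+\xi^2}{(z+\kappa)^2+\xi^2}\in\mathcal B,\qquad h_F(x)=1-\frac{4\kappa}\xi e^{-\kappa x}\sin(\xi x).
$$

If $K(\xi)<0$, then $\ell_p(F)>1$ for small $\kappa$.

A nonincreasing $p$ is a mixture of indicators of intervals $[0,x]$, each with a nonnegative sine transform. If $p$ vanishes on $[0,x]$ for some $x>0$, then $\int K(\xi)(1-\cos\xi x)\,d\xi=1-\bar p(x)=0$. This is impossible when $K$ is a probability density. Finally, if $p$ is nondecreasing and not almost everywhere constant, then

$$
\int_0^1p(x)\sin(2\pi x)\,dx=\int_0^{1/2}\big(p(x)-p(x+\tfrac12)\big)\sin(2\pi x)\,dx<0.\qquad∎
$$

*Proof of Theorem 4.4(b).* We follow Landau's method. Write $\check v(x):=v(1-x)$. The hypothesis says that $\check p*\mathbf 1=q*q$ on $[0,1]$. Applying $\mathcal T_F$ gives $\check p*h_F=q*\mathcal T_Fq$ there. Both sides are continuous, so evaluating at $1$ gives

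$$
\ell_p(F)=\int_0^1\check q\,\mathcal T_Fq\le\|q\|_2^2.
$$

Equality holds for $F=\mathcal L\check q/\mathcal Lq$, provided that this function lies in $\mathcal B$.

To check this, write $q(x)=\nu((x,1])$ almost everywhere, with $\nu$ a finite positive measure on $(0,1]$. Then

$$
z\,\mathcal Lq(z)=\int(1-e^{-zy})\,\nu(dy),\qquad z\,\mathcal L\check q(z)=\int(e^{-z(1-y)}-e^{-z})\,\nu(dy).
$$

Both functions are bounded and continuous on the closed right half-plane, and they have equal moduli on the axis. The first has nonnegative real part, which is positive in the open half-plane. For $\kappa>0$, the function $z\mathcal L\check q/(z\mathcal Lq+\kappa)$ is therefore bounded, with modulus at most $1$ on the axis. By the Phragmén–Lindelöf principle it lies in $\mathcal B$. Letting $\kappa\to0$ proves the claim.

It remains to find $q$ for the entries of Table 1.

*Tails.* For $p=N\mathbf 1_{[1-1/N,1]}$ we need $q*q=\min\{Nx,1\}$, whose transform is $N(1-e^{-z/N})/z^2$. The square root of this transform corresponds to the nonincreasing function

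$$
q(x)=\sqrt N\,4^{-k}\binom{2k}k\qquad\text{for }k/N\le x<(k+1)/N.
$$

Its squared norm on $[0,1]$ is the sum in Table 1. The asymptotics follow from $16^{-k}\binom{2k}k^2\sim1/(\pi k)$.

*Exponential moving average.* For $p\propto e^{\beta x}$ we need $q*q=(1-e^{-\beta x})/(1-e^{-\beta})$. The positive decreasing function

$$
e^{-\beta x/2}I_0(\beta x/2)=\frac1\pi\int_0^\pi e^{-\beta x\sin^2(y/2)}dy
$$

has transform $(z(z+\beta))^{-1/2}$. Multiplying it by $\sqrt{\beta/(1-e^{-\beta})}$ gives $q$.

*Plain average.* Here $p_T=S/(T\eta_t)$ on $[S_t/S,S_{t+1}/S)$. Under (4), $S_t/(t\eta_t)\to2$ as $t\to\infty$, and $S_{\lfloor yT\rfloor}/S\to\sqrt y$ as $T\to\infty$. Hence $p_T(x)\to2x$ boundedly on $(0,1)$, and so in $L^2$. The equation $q*q=2x-x^2$ is solved by

$$
q(x)=\sqrt2\sum_{k\ge0}\binom{1/2}k\frac{(-x)^k}{k!}=\sqrt2\Big(1-\frac x2-\frac{x^2}{16}-\frac{x^3}{96}-\cdots\Big).
$$

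For $k\ge1$, the numbers $(-1)^k\binom{1/2}k$ are negative and sum to $-1$. So $q$ is positive and decreasing on $[0,1]$. Termwise integration gives $\|q\|_2^2\approx1.11$. ∎

## Appendix B. Proof of Proposition 5.2

For $y\in\mathbb R^n$, put $b_y:=\Phi^\top DBy$ and $m_y(x):=(I-e^{-xA})A^{-1}b_y$.

**Lemma B.1.** *If $\vartheta\in\mathbb C^d$ satisfies $\operatorname{Re}\vartheta^{\mathsf H}(b_y-A\vartheta)\ge0$, then*

$$
\|\Phi\vartheta-y\|_D\le\frac{\|y\|_D}{\sqrt{1-\gamma^2}},\qquad\|2(1-\gamma)\Phi\vartheta-By\|_D\le\|By\|_D.
$$

*Proof.* Let $v=\Phi\vartheta$ and $e=y-v$. The hypothesis says that $\operatorname{Re}\langle Be,v\rangle_D\ge0$. Thus

$$
2\operatorname{Re}\langle Be,e\rangle_D\le2\operatorname{Re}\langle Be,y\rangle_D\le\|Be\|_D^2+\|y\|_D^2,
$$

and (2) gives the first claim. The hypothesis also implies $(1-\gamma)\|v\|_D^2\le\operatorname{Re}\langle By,v\rangle_D$. Completing the square gives the second. ∎

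*Proof of Proposition 5.2.* For $\operatorname{Re}z\ge0$, let $\vartheta(z):=((z/S)I+A)^{-1}b_y$. Lemma B.1 applies, because $\vartheta^{\mathsf H}(b_y-A\vartheta)=z\|\vartheta\|^2/S$. Hence, for $y\ne0$ and any real $v$ with $\|v\|_D=1$,

$$
F(z):=\frac{\sqrt{1-\gamma^2}}{\|y\|_D}\,\langle\Phi\vartheta(z)-y,v\rangle_D\in\mathcal B.
$$

The transform of $x\mapsto m_y(Sx)$ is $\vartheta(z)/z$. So $h_F(x)$ is given by the same formula, with $m_y(Sx)$ in place of $\vartheta(z)$. Maximizing over $v$ gives

$$
\Big\|\int_0^1p(x)\big(\Phi m_y(Sx)-y\big)dx\Big\|_D\le\frac{\Lambda(p)\|y\|_D}{\sqrt{1-\gamma^2}},
$$

which is also true for $y=0$.

Take $y=V^\mu-V_u$. Then $b=Au+b_y$, and therefore

$$
\Phi m(x)-V^\mu=\big(\Phi m_y(x)-y\big)-\Phi e^{-xA}u.
$$

Since $\frac d{dx}\|e^{-xA}u\|^2=-2\mathcal E(e^{-xA}u)$, Cauchy–Schwarz gives

$$
\int_0^1p(x)\sqrt{\mathcal E(e^{-SxA}u)}\,dx\le\frac{\|p\|_2\|u\|}{\sqrt{2S}}.\tag{7}
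$$

Together with $(1-\gamma)\|V_\theta\|_D^2\le\mathcal E(\theta)$, this proves the first inequality.

For the second, take $y=V^\mu$. By Lemma B.1, $\langle2(1-\gamma)\Phi\vartheta(z)-\bar r,v\rangle_D/r_\infty\in\mathcal B$. The same argument gives $\|2(1-\gamma)V_{\hat m}-\bar r\|_D\le\Lambda(p)r_\infty$, and the triangle inequality concludes the proof. ∎

**Reversible chains.** If the chain is reversible, then $A$ is symmetric, and

$$
m_y(x)^\top\big(b_y-Am_y(x)\big)=b_y^\top A^{-1}(I-e^{-xA})e^{-xA}b_y\ge0.
$$

Lemma B.1 then applies to each $m_y(x)$ directly. By convexity, both bounds hold with $1$ in place of $\Lambda(p)$.

## Appendix C. Proof of Theorem 5.1

Replace $(\phi,r,\eta_t,\theta_t)$ by $(\phi/\phi_\infty,\ r/r_\infty,\ \phi_\infty^2\eta_t,\ \phi_\infty\theta_t/r_\infty)$, so that $\phi_\infty=r_\infty=1$. Put

$$
m_t:=m(S_t),\qquad d_t^2:=\mathbb E\|e_t\|^2,\qquad\sigma_t^2:=1+\mathcal E(m_t),\qquad Q:=\sum_{t<T}\eta_t^2,\qquad\eta_T:=0.
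$$

Then $\varepsilon=\tau(\eta_0+Q)$. The map $g(\cdot,Z)$ is $2$-Lipschitz, and $\|g(\theta,Z)\|\le1+2\|\theta\|$. Since $\|e^{-xA}\|\le1$, we have $\|m'\|\le1$, $\|m''\|\le2$, and $\|m_t\|\le S_t$.

**Step 1: Energy of the mean path.** We have $m^\top b\le\|V_m\|_D\le\sqrt{\mathcal E(m)/(1-\gamma)}$. Therefore

$$
\tfrac d{dx}\|m\|^2=2m^\top b-2\mathcal E(m)\le\tfrac1{1-\gamma}-\mathcal E(m),
$$

and $\int_0^x\mathcal E(m)\le x/(1-\gamma)$. Also $\mathcal E(m)\le8\|\theta^*\|^2$. Together, these give $\int_0^x\mathcal E(m)\le8\sigma^2x$.

For $x\in[S_t,S_{t+1}]$, we have $\mathcal E(m_t)\le2\mathcal E(m(x))+4\eta_t^2$. Hence $\sum_{t<k}\eta_t\sigma_t^2\le C\sigma^2S_k$ for every $k\le T$. Multiplying by $\eta_{k-1}-\eta_k\ge0$ and summing over $k$ gives

$$
\sum_{t<T}\eta_t^2\sigma_t^2\le C\sigma^2Q,\qquad\text{since}\quad\sum_{k=1}^T(\eta_{k-1}-\eta_k)S_k=Q.\tag{8}
$$

**Step 2: The Poisson equation.** Define

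$$
U(\theta,s):=\sum_{k\ge0}\big(\mathbb E[g(\theta,Z_k)\mid s_0=s]-\bar g(\theta)\big).
$$

For fixed $\theta$, the vectors $g(\theta,Z_t)-\bar g(\theta)$ and $U(\theta,s_t)-U(\theta,s_{t+1})$ have the same conditional mean given $s_0,\dots,s_t$. From $\sum_k\Delta(k)\le2\tau$, we get

$$
\|U(\theta,s)\|\le4\tau(1+2\|\theta\|),\qquad\|U(\theta,s)-U(\theta',s)\|\le8\tau\|\theta-\theta'\|.\tag{9}
$$

We also need bounds in terms of the energy. Under the stationary law, (2) gives $\mathbb E\|g(\theta,Z)\|^2\le2+4\mathcal E(\theta)$. The operator $P^k-\mathbf 1\boldsymbol\pi^\top$ has norm at most $2\Delta(k)$ on $L^\infty(\boldsymbol\pi)$ and at most $2$ on $L^1(\boldsymbol\pi)$. By the Riesz–Thorin theorem, its norm on $L^2(\boldsymbol\pi)$ is at most $2\sqrt{\Delta(k)}$. These numbers sum to at most $7\tau$. Working coordinatewise, we obtain

$$
\mathbb E_{s\sim\boldsymbol\pi}\|U(\theta,s)\|^2\le49\tau^2\big(2+4\mathcal E(\theta)\big).
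$$

The laws of $Z_t$ and $s_{t+1}$ are within $\Delta(t)$ of the stationary ones in total variation. Since $\|m_t\|\le t\eta_0\le t/(32\tau)$,

$$
\Delta(t)(1+2\|m_t\|)^2\le2^{1-t/\tau}(1+t/\tau)^2\le C.
$$

The vector $m_t$ is deterministic, so along the actual trajectory

$$
\mathbb E\|g(m_t,Z_t)\|^2\le C\sigma_t^2,\qquad\mathbb E\|U(m_t,s_{t+1})\|^2\le C\tau^2\sigma_t^2.
$$

The Lipschitz bounds and $\|m_{t+1}-m_t\|\le\eta_t$ then give

$$
\begin{aligned}
\mathbb E\|\theta_{t+1}-\theta_t\|^2+\mathbb E\|e_{t+1}-e_t\|^2&\le C\eta_t^2(\sigma_t^2+d_t^2),\\
\mathbb E\|U(\theta_{t+1},s_{t+1})\|^2&\le C\tau^2(\sigma_t^2+d_t^2).
\end{aligned}\tag{10}
$$

**Step 3: One update.** By Taylor's theorem,

$$
e_{t+1}-e_t=-\eta_tAe_t+\eta_t\big(g(\theta_t,Z_t)-\bar g(\theta_t)\big)+\rho_t,\qquad\|\rho_t\|\le\eta_t^2.
$$

Let $\Gamma_t:=\mathbb E\langle e_t,U(\theta_t,s_t)\rangle$. Since $\theta_t$ is determined by $s_0,\dots,s_t$,

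$$
\begin{aligned}
\mathbb E\langle e_t,g(\theta_t,Z_t)-\bar g(\theta_t)\rangle={}&\Gamma_t-\Gamma_{t+1}+\mathbb E\langle e_{t+1}-e_t,U(\theta_{t+1},s_{t+1})\rangle\\
&+\mathbb E\langle e_t,U(\theta_{t+1},s_{t+1})-U(\theta_t,s_{t+1})\rangle.
\end{aligned}
$$

By (9) and (10), the last two terms are at most $C\tau\eta_t(\sigma_t^2+d_t^2)$. Expanding $\|e_{t+1}\|^2$ therefore gives

$$
d_{t+1}^2-d_t^2+2\eta_t\,\mathbb E\,\mathcal E(e_t)\le2\eta_t(\Gamma_t-\Gamma_{t+1})+C\tau\eta_t^2(\sigma_t^2+d_t^2).\tag{11}
$$

**Step 4: Summation.** Fix $1\le k\le T$. Since $\Gamma_0=0$,

$$
\sum_{t<k}\eta_t(\Gamma_t-\Gamma_{t+1})=-\eta_{k-1}\Gamma_k-\sum_{t=1}^{k-1}(\eta_{t-1}-\eta_t)\Gamma_t.
$$

By (9), $|\Gamma_t|\le4\tau(1+2S_t)d_t+8\tau d_t^2$. For the boundary term, $\eta_{k-1}S_k\le Q$ and $\tau\eta_0\le1/32$ give

$$
2\eta_{k-1}|\Gamma_k|\le16\varepsilon d_k+\tfrac12d_k^2\le256\varepsilon^2+\tfrac34d_k^2.
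$$

For the other terms, we use $|\Gamma_t|\le C\tau(1+S_t)(1+d_t^2)$ and $\tau\sum_{t=1}^T(\eta_{t-1}-\eta_t)(1+S_t)=\varepsilon$. Summing (11) and applying (8) yields

$$
\tfrac14d_k^2+2\sum_{t<k}\eta_t\,\mathbb E\,\mathcal E(e_t)\le C\varepsilon\sigma^2+\sum_{t<k}\kappa_td_t^2,
$$

where the $\kappa_t\ge0$ do not depend on $k$ and $\sum_t\kappa_t\le C\varepsilon$. The discrete Grönwall inequality gives $d_k^2\le C\varepsilon\sigma^2$ for all $k\le T$. Substituting this into the right-hand side bounds the sum of the energies. ∎

## Appendix D. Proof of Theorem 4.3

**Lemma D.1.** *Let $M\in\mathbb R^{d\times d}$ and $\mathbf a,\mathbf c\in\mathbb R^d$ satisfy*

$$
\tfrac12(M+M^\top)\succ\mathbf a\mathbf a^\top+\mathbf c\mathbf c^\top.\tag{12}
$$

*There are a chain satisfying Assumption 3.1, a vector $y\ne0$ with $\boldsymbol\pi^\top y=0$, and, for each $\gamma$, features of rank $d$ such that*

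$$
\lim_{\gamma\to1}A=M,\qquad\Phi^\top\boldsymbol\pi=\frac{\mathbf c}{\sqrt{1-\gamma}},\qquad\Phi^\top DBy=\frac{1+\gamma}{\sqrt2}\|y\|_D\,\mathbf a.
$$

*Proof.* The chain has a hub and $J$ directed loops of length $L\ge3$ through it. From the hub, it stays put or enters one of the loops, each with probability $1/(J+1)$. Inside a loop it moves deterministically. This chain is irreducible and aperiodic. Each edge, and each state other than the hub, has stationary probability $1/W$, where $W:=JL+1$.

We use the features

$$
\phi(s)=\frac{\mathbf c}{\sqrt{1-\gamma}}+\sqrt W\,\psi(s),
$$

where $\psi$ vanishes at the hub and the loops come in pairs with opposite values of $\psi$. Then $\psi$ has stationary mean zero. This gives the formula for $\Phi^\top\boldsymbol\pi$, and also

$$
A=\mathbf c\mathbf c^\top+\sum_{\text{edges }(s,s')}\psi(s)\big(\psi(s)-\gamma\psi(s')\big)^\top.
$$

We use two kinds of pairs.

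- A *spike* with vector $v$ has $\psi=\pm v/\sqrt2$ at the first state after the hub, and $\psi=0$ elsewhere. It contributes $vv^\top$ to the sum.
- A *rotation* with vectors $(u,v)$ has, at position $k$,
$$
\psi=\pm\frac{(\cos(2\pi k/L)-1)\,u+\sin(2\pi k/L)\,v}{\sqrt{L\sin(2\pi/L)}}.
$$
At $\gamma=1$ the term $-u$ has no effect, because the increments around a loop sum to zero. Orthogonality of sines and cosines then shows that the pair contributes $vu^\top-uv^\top+\tan(\pi/L)(uu^\top+vv^\top)$.

Write $\frac12(M-M^\top)=\sum_j(v_ju_j^\top-u_jv_j^\top)$, and include one rotation for each $j$. By (12), for large $L$ the matrix

$$
\tfrac12(M+M^\top)-\mathbf a\mathbf a^\top-\mathbf c\mathbf c^\top-\tan(\pi/L)\sum_j(u_ju_j^\top+v_jv_j^\top)
$$

is positive definite. Write it as $\sum_{i=1}^d\zeta_i\zeta_i^\top$, and include spikes with vectors $\zeta_1,\dots,\zeta_d$ and $\mathbf a$. Then $A\to M$. The $\zeta_i$ form a basis and are multiples of differences of feature vectors, so $\Phi$ has rank $d$.

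On the two loops of the spike $\mathbf a$, let $y=\pm1$ at the first state and $y=\mp1$ at the second. Let $y=0$ elsewhere. Then $\boldsymbol\pi^\top y=\boldsymbol\pi^\top By=0$ and $\|y\|_D=2/\sqrt W$. At the two first states $By=\pm(1+\gamma)$, and $By$ vanishes at every other state where $\psi\ne0$. Hence $\Phi^\top DBy=(1+\gamma)\sqrt{2/W}\,\mathbf a$, as claimed. ∎

We use the strict bounded real lemma (Petersen et al., 1991) in the following form. *Let $F(z)=\mathbf c_0^\top(zI+M_0)^{-1}\mathbf a_0$ have real coefficients, with all eigenvalues of $M_0$ in the open right half-plane. If $\sup_\xi|F(i\xi)|<1$, then some $X\succ0$ satisfies*

$$
M_0^\top X+XM_0\succ X\mathbf a_0\mathbf a_0^\top X+\mathbf c_0\mathbf c_0^\top.
$$

*Proof of Theorem 4.3.* By Lemma A.1, choose a nonzero $F\in\mathcal B_0$ with $\ell_p(F)>\lambda$. Apply the bounded real lemma to a minimal realization of $F$, and set

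$$
M=X^{1/2}M_0X^{-1/2},\qquad\mathbf a=X^{1/2}\mathbf a_0/\sqrt2,\qquad\mathbf c=X^{-1/2}\mathbf c_0/\sqrt2.
$$

Then (12) holds and $F(z)=2\mathbf c^\top(zI+M)^{-1}\mathbf a$.

**The mean path for (a).** Take the instance of Lemma D.1 with rewards $r(s,s')=y(s)-\gamma y(s')$, so that $V^\mu=y$. As $\gamma\to1$,

$$
\frac{\sqrt{1-\gamma^2}}{\|y\|_D}\,\boldsymbol\pi^\top\big(V_{m(x)}-V^\mu\big)=\frac{(1+\gamma)^{3/2}}{\sqrt2}\int_0^x\mathbf c^\top e^{-x'A}\mathbf a\,dx'\ \longrightarrow\ h_F(x)
$$

uniformly on $[0,1]$. Thus, for all $\gamma$ close to $1$,

$$
\int_0^1p(x)\,\boldsymbol\pi^\top\big(V_{m(x)}-V^\mu\big)\,dx>\frac{\lambda\|V^\mu\|_D}{\sqrt{1-\gamma^2}}.\tag{13}
$$

**The mean path for (b).** For $k>0$, define

$$
\widetilde M=\begin{pmatrix}2k^2&2k\,\mathbf c^\top\\2k\,\mathbf a&M+2\mathbf a\mathbf c^\top\end{pmatrix},\qquad\tilde{\mathbf c}=\begin{pmatrix}k\\0\end{pmatrix}.
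$$

The quadratic form of $\widetilde M-\tilde{\mathbf c}\tilde{\mathbf c}^\top$ at $(v_0,v)$ equals

$$
\big(kv_0+(\mathbf a+\mathbf c)^\top v\big)^2+v^\top Mv-(\mathbf a^\top v)^2-(\mathbf c^\top v)^2.
$$

This is positive definite, so $(\widetilde M,0,\tilde{\mathbf c})$ satisfies (12). By the Sherman–Morrison formula, $2\mathbf c^\top(zI+M+2\mathbf a\mathbf c^\top)^{-1}\mathbf a=F/(1+F)$. Taking a Schur complement gives

$$
G_k(z):=\tilde{\mathbf c}^\top(zI+\widetilde M)^{-1}\tilde{\mathbf c}=\Big(\frac z{k^2}+\frac2{1+F(z)}\Big)^{-1}.
$$

Since $\operatorname{Re}\frac2{1+F}\ge1$, we have $G_k\in\mathcal B$. Moreover, $G_k\to(1+F)/2$ pointwise on the axis as $k\to\infty$. By (6), we can fix $k$ with $\ell_p(G_k)>(1+\lambda)/2$.

Apply Lemma D.1 to $(\widetilde M,0,\tilde{\mathbf c})$ and let all rewards equal $1$. Then $b=\Phi^\top\boldsymbol\pi=\tilde{\mathbf c}/\sqrt{1-\gamma}$, so $(1-\gamma)\boldsymbol\pi^\top V_{m(x)}\to h_{G_k}(x)$ uniformly on $[0,1]$. Thus, for all $\gamma$ close to $1$,

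$$
\int_0^1p(x)\,\boldsymbol\pi^\top V_{m(x)}\,dx>\frac{1+\lambda}{2(1-\gamma)}.\tag{14}
$$

**From the mean path to the algorithm.** In either case, fix $\gamma$ and let $H:=\max_s\|\phi(s)\|^2$. At horizon $T$, run Algorithm 1 with the features $\phi/\sqrt S$. They satisfy Assumption 3.2 for large $T$. Their mean path makes the same predictions at time $Sx$ as the original one does at time $x$.

Apply (5) with the feature bound $\sqrt{H/S}$. Then

$$
\varepsilon\le\tau(H+H^2)\frac{\eta_0}S\to0,\qquad R_T\le\frac{C\|p_T\|_2\,r_\infty}{1-\gamma}\sqrt{\frac\varepsilon H}\to0.
$$

Since $p_T\to p$ in $L^2$, it follows that $\mathbb EV_{\hat\theta}\to\int_0^1p(x)V_{m(x)}\,dx$. The strict inequalities (13) and (14), together with $\|v\|_D\ge\boldsymbol\pi^\top v$, prove (a) and (b). ∎

**The feature bound can be attained.** Under (4), the lower bound does not rely on $\phi_\infty$ being loose. Add a pair of loops with $\psi=0$, and one extra feature that takes opposite values at their first states and vanishes elsewhere. Scale this feature so that $\max_s\|\phi(s)\|=\phi_\infty$. Then $A$ is block diagonal and the new coordinate of $b$ is zero, so the new weight stays at zero along the mean path. Since $R_T\to0$ under (4), the proof goes through as before.
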